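# Optimal two-sample tests for principal eigendirections in elliptical factor models without sparsity or radial conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparing the principal components of two populations shows which part of a factor structure has changed. For elliptical factor models, Xu, Wen and Feng (2026) base such comparisons on a linear expansion of a shape estimator. Their expansion needs inverse-radial moments and an accurate precision pilot, which they obtain from sparsity and growth conditions. We construct an estimator with the same linear term and a stronger remainder bound under a condition on the spectrum alone. The radii are arbitrary, and the dimension $d$ and sample size $n$ may diverge at any relative rate. We then give an eigendirection test with a pivotal chi-square limit, including in the one-factor case. Its power is governed by an explicit index of the relative position of the two factor spaces, and a lower bound shows that this index gives the detection boundary for every such position. The existing test is powerless at angles $o(n^{-1/2})$. The boundary attained here is $n^{-1/2}d^{-1/4}$ when only the target direction moves, and can be as small as $(nd)^{-1/2}$.

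## 1 Introduction

### 1.1 Background and motivation

In a factor model with pervasive factors, a few eigenvalues grow in proportion to the dimension, and their eigenvectors describe the common movement of the variables (Fan, Liao and Mincheva, 2013). When such a model is fitted to two periods, it is useful to know whether a given component has changed in strength or in direction. Fan, Li, Xia and Zheng (2024) proposed tests for both questions, assuming independent principal component scores with bounded fourth moments.

Xu, Wen and Feng (2026), henceforth XWF, extended these tests to heavy-tailed elliptical data. Their Theorem 1 expands a cross-fitted, orthogonalized Tyler update as an average of angular scores, and their tests follow from this expansion. Two questions remain.

The first concerns the assumptions. Besides the factor structure, XWF require inverse-radial moments up to an order proportional to $d$, and a pilot that estimates the precision matrix at rate $o_{\mathbb P}(n^{-1/4})$ in operator norm. The conditions under which they construct this pilot force the idiosyncratic matrix to have row sparsity $o(n^{1/4})$. They also force $\log d=o(n^{1/2})$ and $n=o(d^2)$.

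The second concerns power. Both earlier eigendirection tests use the angle between the estimated eigenvectors. The estimation error is of order $n^{-1/2}$ along each of the other factors, but only $(nd)^{-1/2}$ along each idiosyncratic direction. The angle weights these directions equally, so the large errors mask changes that could be detected. Its limit is also degenerate when both populations have one factor, a case that XWF exclude.

Several related problems have been studied. Ding and Zheng (2024) normalize each observation by its norm after projecting out the factors. They obtain convergence rates when the radius is bounded below and has $2+\varepsilon$ moments, and we use their normalization idea. Wang, Yang and Han (2026) give one-sample tests for a specified direction or eigenspace under elliptical laws with bounded spectrum and $d\asymp n$. Silin and Fan (2020) compare eigenspaces of covariance matrices by resampling, and Koltchinskii and Lounici (2017) prove normal limits for the squared error of Gaussian spectral projectors. Pelger and Xiong (2022) and Düker and Pipiras (2024) test equality of entire loading spaces, while Koo, Wong and Zhong (2023) separate rotations of the loadings from orthogonal shifts. In our problem the null hypothesis specifies only one common direction. The rest of the two factor spaces is a nuisance, and its position turns out to determine the detection rate.

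### 1.2 Our contributions

(i) **An expansion under a spectral condition alone.** We obtain the expansion in Theorem 1 of XWF, for a new estimator, without their Assumptions 2 and 3. We need no sparsity, no bound on individual loadings and no relation between $n$ and $d$. The radii may be dependent and nonidentically distributed. Our remainder bound gains a further factor $d^{-1/2}$ along any fixed idiosyncratic direction. Both tests of XWF remain valid with this estimator.

(ii) **A pivotal eigendirection test.** The directional bound leads to a statistic with a $\chi^2_{m_1+m_2-1}$ null limit, where $m_1,m_2$ are the factor ranks. The test covers $m_1=m_2=1$ and arbitrarily unbalanced samples. Upper bounds on the ranks suffice, with the degrees of freedom adjusted accordingly.

(iii) **The detection boundary.** We identify an index $\Delta$ such that the test is consistent when $\Delta\to\infty$ and has nontrivial power when $\Delta$ stays away from zero. No valid test can weaken either condition, even for Gaussian data whose two covariance matrices are known up to a common rotation.

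### 1.3 Organization and notation

Section 2 states the model. Section 3 develops the one-sample theory, Section 4 gives the tests and their optimality, and Section 5 concludes. All proofs are in the Supplementary Material.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The letters $c,C$ denote positive constants that do not depend on the sample sizes or on $d$. We write $\chi^2_k(\kappa)$ for a chi-square variable with $k$ degrees of freedom and noncentrality $\kappa$. Limits are taken along arbitrary sequences of models in which $d$ and the sample sizes diverge, so the conclusions are uniform over the stated classes.

## 2 Model and Testing Problems

### 2.1 Elliptical factor model

We observe

$$x_i=\mu+\xi_i\Sigma^{1/2}s_i,\qquad i=1,\dots,n,\qquad \operatorname{tr}\Sigma=d. \tag{1}$$

The location $\mu$ is unknown, and the $s_i$ are independent and uniform on the unit sphere of $\mathbb R^d$. The vector of radii $(\xi_1,\dots,\xi_n)\in(0,\infty)^n$ is independent of $(s_1,\dots,s_n)$, and its law is unrestricted.

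Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $u_1,\dots,u_d$. The target is the $j$th eigenpair.

**Assumption 1 (Spiked spectrum).** For fixed integers $1\le j\le m$ and a fixed $c_0\in(0,1)$,

$$\lambda_m\ge c_0d,\qquad c_0\le\lambda_d\le\lambda_{m+1}\le c_0^{-1},\qquad \min_{k\ne j}|\lambda_j-\lambda_k|\ge c_0d.$$

This is our only assumption. For large $d$ it follows from parts (i) and (iii) of Assumption 1 in XWF. Put $U=(u_1,\dots,u_m)$. We call its column space $\mathcal U$ the factor space and write $\Pi=UU^\top$.

### 2.2 Two-sample hypotheses

Consider two independent samples from (1), of sizes $n_1$ and $n_2$. Their shapes $\Sigma_1,\Sigma_2$ satisfy Assumption 1 with ranks $m_1,m_2$ and the same $j$. The index $r=1,2$ marks the group. Write $u^{(r)}=u_j^{(r)}$, choose signs so that $\langle u^{(1)},u^{(2)}\rangle\ge0$, and set

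$$\delta=u^{(1)}-u^{(2)},\qquad n_{12}=(n_1^{-1}+n_2^{-1})^{-1}.$$

At a fixed level $\alpha\in(0,1)$, we test

$$\mathbb H_{0,\lambda}:\ \lambda_j^{(1)}=\lambda_j^{(2)}\qquad\text{and}\qquad \mathbb H_{0,u}:\ \delta=0.$$

## 3 Shape Estimation and Spectral Asymptotics

This section concerns one sample. Let $\bar m\ge m$ be a fixed upper bound on the factor rank.

### 3.1 Pilots and cross-fitting

Permute the observations uniformly at random and divide them into folds $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For a given fold $I_\ell$, the other fold is its training sample. We suppress $\ell$ in the notation for the pilots.

With sums running over all training pairs, define

$$w_{ik}=\|x_i-x_k\|^{-4},\qquad \hat\mu=\frac{\sum_{i<k}w_{ik}(x_i+x_k)}{2\sum_{i<k}w_{ik}},\qquad \hat\tau=\Big(\sum_{i<k}w_{ik}\Big)^{-1/4}. \tag{2}$$

The weights favor observations with small radii, and $\hat\tau$ bounds the order of the error of $\hat\mu$. Pairwise distances have been used to learn unknown scales in heteroskedastic mean estimation (Chierichetti et al., 2014; see also Compton and Valiant, 2023).

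Next, group consecutive training observations into disjoint pairs. Let $t_1,t_2,\dots$ be the within-pair differences, scaled to unit length.

- If $n<d\log^4d$, let $\hat P$ be the projection onto the orthogonal complement of the $\bar m$ leading eigenvectors of $\sum_kt_kt_k^\top$. This follows the idea of Ding and Zheng (2024).
- If $n\ge d\log^4d$, let $\hat P$ be the inverse of Tyler's (1987) estimator computed from the $t_k$ and normalized to trace $d$. Applying this estimator to differences goes back to Dümbgen (1998).

The shape estimator is

$$M_\ell=\sum_{i\in I_\ell}\frac{(x_i-\hat\mu)(x_i-\hat\mu)^\top}{(x_i-\hat\mu)^\top\hat P(x_i-\hat\mu)+\hat\tau^2},\qquad \hat\Sigma=d\sum_{\ell=1}^2\frac{|I_\ell|}{n}\,\frac{M_\ell}{\operatorname{tr}M_\ell}. \tag{3}$$

Like the estimator of XWF, it is a cross-fitted Tyler update. The term $\hat\tau^2$ controls observations that fall close to the center. No orthogonal correction is needed.

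### 3.2 Asymptotic expansions

Define

$$\Psi(s)=d\,\Sigma^{1/2}ss^\top\Sigma^{1/2}-(s^\top\Sigma s)\Sigma,\qquad \rho_n=\frac{\log n}{n}+\min\Big\{\frac1d,\ \frac{\log^2d}{\sqrt{nd}}\Big\}.$$

Then $\sqrt n\rho_n\to0$ whenever $n,d\to\infty$. Call a deterministic sequence of vectors $q\in\mathbb R^d$ *admissible* if $q^\top\Sigma q=O(d)$. Unit vectors are admissible, and so are vectors of length $\sqrt d$ orthogonal to $\mathcal U$.

**Theorem 1 (Expansion of the shape estimator).** *Under Assumption 1,*

$$\hat\Sigma-\Sigma=\frac1n\sum_{i=1}^n\Psi(s_i)+R_n,$$

*where, for every admissible $q$,*

$$\|R_n\|_{\mathrm F}+\|R_nq\|+|q^\top R_nq|=O_{\mathbb P}(d\rho_n). \tag{4}$$

*The same three quantities for $\hat\Sigma-\Sigma$ are $O_{\mathbb P}(dn^{-1/2})$.*

**Remark 1 (Comparison with XWF).** The linear term of XWF carries a factor $(d+2)/d$, whose effect is absorbed by (4). The Frobenius bound in (4) gives their spectral remainder bounds with our $\rho_n$. With their pilot, their remainder rate is at least of order $\log(dn)/n+1/d$, so ours is never of larger order. The two terms involving $q$ have no counterpart in their theorem.

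**Remark 2 (Why an inconsistent pilot suffices).** The projection pilot does not estimate $\Sigma^{-1}$, even up to scale. Write $\Sigma^{1/2}\hat P\Sigma^{1/2}=a(I+D)$ with $\operatorname{tr}D=0$. The proof shows that the relative bias caused by the pilot is of order $\|D\|/d+\|D\|_{\mathrm F}^2/d^2$. A bounded error $D$ therefore costs only $1/d$. When $n$ is so large that $1/d$ matters, Tyler's estimator is available.

Let $(\hat\lambda_k,\hat u_k)$ be the ordered eigenpairs of $\hat\Sigma$, with $\hat u_j^\top u_j\ge0$. Put

$$\varphi(s)=d(u_j^\top s)^2-s^\top\Sigma s,\qquad \psi(s)=\sum_{k\ne j}\frac{d\sqrt{\lambda_j\lambda_k}}{\lambda_j-\lambda_k}(u_j^\top s)(u_k^\top s)\,u_k,$$

$$V=\sum_{k\ne j}\frac{\lambda_j\lambda_k}{(\lambda_j-\lambda_k)^2}\,u_ku_k^\top,\qquad W=V+u_ju_j^\top.$$

Both scores have mean zero, and $\operatorname{Cov}\psi=\{d/(d+2)\}V$. Let $\hat V$ and $\hat W$ be the same matrices computed from $\hat\Sigma$.

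**Theorem 2 (One-sample spiked eigenpairs).** *Under Assumption 1,*

$$\frac{\hat\lambda_j-\lambda_j}{\lambda_j}=\frac1n\sum_{i=1}^n\varphi(s_i)+O_{\mathbb P}(\rho_n),\qquad \hat u_j-u_j=\frac1n\sum_{i=1}^n\psi(s_i)+r_n.$$

*For every admissible $q$,*

$$\|r_n\|+|q^\top r_n|=O_{\mathbb P}(\rho_n),\qquad \|\hat W-W\|+|q^\top(\hat W-W)q|=o_{\mathbb P}(1).$$

Along a fixed unit vector orthogonal to $\mathcal U$, the eigenvector is thus asymptotically linear at the scale $(nd)^{-1/2}$, with an estimable variance. A Euclidean bound on $r_n$ alone would not show this.

## 4 Two-Sample Tests

Throughout this section, Assumption 1 holds in both groups.

### 4.1 Testing principal eigenvalues

Apply (3) to each sample and form the studentized log contrast of XWF:

$$Z_\lambda=\frac{\log\hat\lambda_j^{(1)}-\log\hat\lambda_j^{(2)}}{(\hat\sigma_1^2/n_1+\hat\sigma_2^2/n_2)^{1/2}},\qquad \hat\sigma_r^2=2\Big(1-\frac{2\hat\lambda_j^{(r)}}{d}+\frac{\|\hat\Sigma_r\|_{\mathrm F}^2}{d^2}\Big).$$

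**Theorem 3 (Two-sample eigenvalue test).** *Under $\mathbb H_{0,\lambda}$, $Z_\lambda\xrightarrow{\mathcal D}N(0,1)$.*

### 4.2 Testing principal eigendirections

Apart from negligible factors $(d+2)/d$, the angle test of XWF uses

$$T_{\rm ang}=n_{12}\{1-\langle\hat u^{(1)},\hat u^{(2)}\rangle^2\}-\sum_{r=1}^2\frac{n_{12}}{n_r}\,\frac{d-\sum_{k\le m_r}\hat\lambda_k^{(r)}}{\hat\lambda_j^{(r)}}.$$

Its critical value is the $1-\alpha$ quantile of $\|g\|^2$ for $g\sim N(0,\hat C)$. Here $\hat C=\sum_r(n_{12}/n_r)\hat V_r\hat\Pi_r$, and $\hat\Pi_r$ projects onto the $m_r$ leading eigenvectors of $\hat\Sigma_r$.

**Proposition 1 (The angle test).** *Suppose that $n_1\asymp n_2$ and $m_1+m_2\ge3$. If $n_{12}\|\delta\|^2\to0$, the rejection probability of the angle test tends to $\alpha$.*

The case $\delta=0$ shows that the angle test is valid under our weaker assumptions. The general case shows that it cannot detect angles $o(n_{12}^{-1/2})$. The same proof applies to the estimator of XWF under their assumptions.

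To do better, we choose a few directions from one half of the data and test along them with the other half. This device is familiar from high-dimensional mean testing (Liu et al., 2024; Kim and Ramdas, 2024).

1. Apply (3) to the first $\lfloor n_r/2\rfloor$ observations of group $r$, and keep the $\bar m_r$ leading eigenvectors. Let $\mathcal A$ be the span of the vectors from both groups. Put $p=\dim\mathcal A$, and let $A\in\mathbb R^{d\times p}$ be any basis matrix of $\mathcal A$.
2. Apply (3) to the remaining $N_r=\lceil n_r/2\rceil$ observations of each group. Denote the resulting estimates of $u^{(r)}$ and $W_r$ by $\tilde u^{(r)}$ and $\tilde W_r$, with $\langle\tilde u^{(1)},\tilde u^{(2)}\rangle\ge0$. Put $\tilde\delta=\tilde u^{(1)}-\tilde u^{(2)}$ and $\tilde\Omega=\tilde W_1/N_1+\tilde W_2/N_2$.
3. Reject $\mathbb H_{0,u}$ if
$$T=\tilde\delta^\top A(A^\top\tilde\Omega A)^{-1}A^\top\tilde\delta \tag{5}$$
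exceeds the $1-\alpha$ quantile of $\chi^2_{p-1}$.

The four applications of (3) use independent permutations. We do not reject if $p=1$ or if (5) is undefined. The term $u_ju_j^\top$ in $W$ stabilizes the inverse along the target direction. A unit eigenvector has no first-order error in that direction, so one degree of freedom is lost.

**Theorem 4 (Two-sample eigendirection test).** *With probability tending to one, $m_1+m_2\le p\le\bar m_1+\bar m_2$. Under $\mathbb H_{0,u}$, the rejection probability of the test (5) tends to $\alpha$. In particular, if $\bar m_r=m_r$ for both groups, then*

$$T\xrightarrow{\mathcal D}\chi^2_{m_1+m_2-1}.$$

The limit is the same whether the other factors of the two populations coincide, nearly coincide or are unrelated.

### 4.3 Power and the detection boundary

For $v_1\in\mathcal U_1$ and $v_2\in\mathcal U_2$, write $v=v_1+v_2$ and define

$$\mathcal N(v_1,v_2)=\sum_{r=1}^2\frac{\|\Pi_rv\|^2}{n_r}+\frac1{n_{12}d}\Big(\|v\|^2+\sum_{r=1}^2\frac{\|v_r\|^2}{n_r}\Big),\qquad \Delta^2=\max_{(v_1,v_2)\ne0}\frac{(v^\top\delta)^2}{\mathcal N(v_1,v_2)}. \tag{6}$$

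The three parts of $\mathcal N$ measure the noise along $v$ from the factors, the idiosyncratic noise along $v$, and the cost of estimating $v$. The index $\Delta$ depends on the shapes only through their leading eigenvectors.

**Theorem 5 (Power).** *If $\Delta\to\infty$, the power of the test (5) tends to one. If $\liminf\Delta>0$, the lower limit of its power exceeds $\alpha$.*

For the converse, call a sequence of tests *valid* if its rejection probability has upper limit at most $\alpha$ along every sequence of centered Gaussian pairs whose shapes satisfy $\mathbb H_{0,u}$ and Assumption 1 with constant $c_0/2$.

**Theorem 6 (Lower bound).** *Let $(\Sigma_1,\Sigma_2)$ be any sequence of pairs satisfying Assumption 1 with $\lambda^{(r)}_{m_r+1}=\lambda^{(r)}_d$ for $r=1,2$. Take any valid sequence of tests, which may depend on these pairs. Let $\beta$ be its power under $N(0,O\Sigma_1O^\top)$ and $N(0,O\Sigma_2O^\top)$, averaged over a Haar orthogonal matrix $O$.*

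*(i) If $\Delta\to0$, then $\limsup\beta\le\alpha$.*

*(ii) If $\Delta=O(1)$, then $\limsup\beta<1$.*

A common rotation leaves $\Delta$ unchanged, and Theorem 6 places no restriction on the leading eigenvectors. Hence $\Delta\asymp1$ is the minimax detection boundary separately for each relative position of the two sets of eigenvectors. The test (5) attains it without knowing that position.

Put $\theta=\|\delta\|$ and $\omega=n_{12}\theta^2$. The choice $(v_1,v_2)=(u^{(1)},-u^{(2)})$ and the Cauchy–Schwarz inequality give, respectively, the two bounds

$$\frac{\omega^2}{2\omega+1/d}\le\Delta^2\le d\omega. \tag{7}$$

The test is therefore consistent whenever $n_{12}\theta^2\to\infty$. The following examples, with $n_1\asymp n_2\asymp n$, show how much smaller the boundary can be.

**Example 1 (A common factor space).** If $\mathcal U_1=\mathcal U_2$, then $\mathcal N\ge\|v\|^2/n_{12}$, so $\Delta^2\le\omega$. By (7), the boundary is $\theta\asymp n^{-1/2}$.

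**Example 2 (A change orthogonal to the other factors).** Suppose that $\delta$ is orthogonal to the other leading eigenvectors of both groups. This holds if only the target direction moves, and always holds if $m_1=m_2=1$. Then $\|\Pi_r\delta\|=\theta^2/2$, so $|v^\top\delta|\le(\|v_1\|+\|v_2\|)\theta^2/2$. Together with the choice $(u^{(1)},-u^{(2)})$, this yields

$$c\min\{n,\ nd\theta^2,\ n^2d\theta^4\}\le\Delta^2\le Cn^2d\theta^4.$$

The boundary is $\theta\asymp n^{-1/2}d^{-1/4}$. This is the classical rate for detecting a shift of unknown direction in $d$ coordinates with noise level $(nd)^{-1/2}$ (Ingster and Suslina, 2003).

**Example 3 (Two factors tilting the same way).** Let $d\asymp n$, $m_1=m_2=2$, $j=1$ and $0<t\le b=d^{-1/2}$. Give the first group the leading eigenvectors $e_1,e_2$, and give the second group

$$u_1^{(2)}=e_1\cos t+e_3\sin t,\qquad u_2^{(2)}=e_2\cos b+(e_3\cos t-e_1\sin t)\sin b.$$

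For $(v_1,v_2)=(-e_2,u_2^{(2)})$, we have $|v^\top\delta|=\sin t\sin b$, $\|v\|\le b$ and $\|\Pi_rv\|=O(b^2)$. Thus $\mathcal N=O(n^{-3})$, and (7) gives $\Delta^2\asymp nd\theta^2$. The boundary is $\theta\asymp(nd)^{-1/2}$. The movement of the second factor reveals the direction in which to look for a change in the first.

## 5 Concluding Remarks

Inference on principal eigenpairs in an elliptical factor model needs neither radial conditions nor a consistent precision estimator. The difficulty of detecting a change of direction is measured by $\Delta$, and the angle alone does not determine it.

Our optimality result is sharp in rate, but it does not identify the best constant. Sample splitting costs a constant factor, so the full-sample angle test may be preferable for the alternatives in Example 1. The results are asymptotic, and we report no numerical study. Finally, although the radii may have any serial dependence, the angular components are assumed independent. Their serial dependence is not treated here.

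---

# Supplementary Material

## A Proofs

### A.1 Proofs for Section 3

Write $\Gamma=\Sigma/d$, $\gamma_k=\lambda_k/d$, $\hat\Gamma=\hat\Sigma/d$, $E=\hat\Gamma-\Gamma$ and $z_i=\Sigma^{1/2}s_i$. Then $\mathbb Ez_iz_i^\top=\Gamma$.

A standard Gaussian vector has independent length and direction. Gaussian moment formulas therefore give, for any matrix $H$, any symmetric $D$ with $\operatorname{tr}D=0$, and any fixed integer $k\ge1$,

$$\mathbb E\|Hs\|^{2k}\le C_k\Big(\frac{\|H\|_{\mathrm F}^2}{d}\Big)^k,\qquad \mathbb E\{(s^\top Ds)ss^\top\}=\frac{2D}{d(d+2)},\qquad \mathbb E(s^\top Ds)^4\le\frac{C\|D\|_{\mathrm F}^4}{d^4}. \tag{A.1}$$

Fix an admissible $q$, and let $Q$ be $I_d$ with the row $q^\top$ appended. By (A.1), every fixed moment of $\|Qz_i\|$ is bounded. We use a weighted version of the auxiliary Hilbert norm of XWF,

$$\|H\|_q=\{\|QHQ^\top\|_{\mathrm F}^2+(\operatorname{tr}H)^2\}^{1/2}.$$

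It dominates each of $\|H\|_{\mathrm F}$, $\|Hq\|$ and $|q^\top Hq|$. Since $\|Q\Gamma^{1/2}\|_{\mathrm F}$ is bounded, it also satisfies

$$\|vw^\top\|_q\le\sqrt2\,\|Qv\|\|Qw\|,\qquad \|\Gamma^{1/2}H\Gamma^{1/2}\|_q\le C\|H\|. \tag{A.2}$$

The next two lemmas concern a fixed fold $I_\ell$. All lemmas are proved in Section A.4.

**Lemma A.1 (Location pilot).** *Let $\xi_{(1)}\le\xi_{(2)}\le\cdots$ be the training radii, and put $\tau=\{\sum_k(k-1)\xi_{(k)}^{-4}\}^{-1/4}$. Then*

$$\frac{\|Q(\hat\mu-\mu)\|}{\tau}+\frac{\hat\tau}{\tau}+\frac{\tau}{\hat\tau}=O_{\mathbb P}(1),\qquad \sum_{i\in I_\ell}\min\Big(1,\frac{\tau^2}{\xi_i^2}\Big)=O_{\mathbb P}(\log n).$$

**Lemma A.2 (Precision pilot).** *Write $\Sigma^{1/2}\hat P\Sigma^{1/2}=a(I+D)$ with $\operatorname{tr}D=0$. Then*

$$\|\hat P\|+a+a^{-1}=O_{\mathbb P}(1),\qquad \|D\|/d+\|D\|_{\mathrm F}^2/d^2=O_{\mathbb P}(\rho_n).$$

**Proof of Theorem 1.** Fix a fold and put $N=|I_\ell|$. Condition on the permutation, all radii and the training sample. The $s_i$, $i\in I_\ell$, remain independent and uniform. It suffices to work on the event that the bounds of Lemmas A.1 and A.2 hold with a fixed constant $K$. Constants below may depend on $K$.

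Put $e_i=s_i^\top Ds_i$, so that $z_i^\top\hat Pz_i=a(1+e_i)$. By (A.1), $\mathbb Ee_i^4\le C\rho_n^2$. Hence

$$\mathbb P\big(\max_{i\in I_\ell}|e_i|>1/2\big)\le Cn\rho_n^2\to0.$$

The pointwise bounds below are on $\{|e_i|\le1/2\}$.

We first remove the location error. Let $\beta_i=\tau/\xi_i$ and $h_i=(\hat\mu-\mu)/\xi_i$, so that $\|Qh_i\|\le K\beta_i$. The $i$th summand of $M_\ell$ is

$$F_i=\frac{(z_i-h_i)(z_i-h_i)^\top}{(z_i-h_i)^\top\hat P(z_i-h_i)+\hat\tau^2/\xi_i^2}.$$

Define

$$F_i^0=\frac{z_iz_i^\top}{a(1+e_i)},\qquad F_i^1=-\frac{z_ih_i^\top+h_iz_i^\top}{a(1+e_i)}+\frac{2(z_i^\top\hat Ph_i)z_iz_i^\top}{a^2(1+e_i)^2}.$$

The denominator of $F_i$ equals $a(1+e_i)-2z_i^\top\hat Ph_i+O(\beta_i^2)$. Since $\hat P\succeq0$, the Cauchy–Schwarz inequality gives $|z_i^\top\hat Ph_i|\le C\beta_i$. There is thus a constant $\beta_0\in(0,1)$ such that the denominator is at least $a/4$ when $\beta_i\le\beta_0$. For those indices, expanding the reciprocal and using (A.2) gives

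$$\|F_i^1\|_q\le C(1+\|Qz_i\|^2)\beta_i,\qquad \|F_i-F_i^0-F_i^1\|_q\le C(1+\|Qz_i\|^2)\beta_i^2.$$

When $\beta_i>\beta_0$, the denominator is at least $\beta_i^2/K^2$, and the numerator has norm at most $C(\|Qz_i\|^2+\beta_i^2)$. For those indices,

$$\|F_i-F_i^0\|_q\le C(1+\|Qz_i\|^2)\min(1,\beta_i^2).$$

The matrices $F_i^1\mathbb I(|e_i|\le1/2)$ are independent and odd in $s_i$, hence centered. Their sum over $\{\beta_i\le\beta_0\}$ has mean squared norm at most $C\sum_i\min(1,\beta_i^2)\le C\log n$. The majorants of the other terms have total expectation at most $C\log n$. Consequently,

$$\Big\|\frac1N\sum_{i\in I_\ell}(F_i-F_i^0)\Big\|_q=O_{\mathbb P}\Big(\frac{\log n}{n}\Big). \tag{A.3}$$

We next remove the pilot error, using the identity

$$aF_i^0=z_iz_i^\top-e_iz_iz_i^\top+\frac{e_i^2}{1+e_i}z_iz_i^\top.$$

By the Cauchy–Schwarz inequality, $\mathbb E\{e_i^2(1+\|Qz_i\|^4)\}\le C\rho_n$. The average of the last term is therefore $O_{\mathbb P}(\rho_n)$. By (A.1) and (A.2),

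$$\|\mathbb E(e_iz_iz_i^\top)\|_q=\frac{2}{d+2}\|\Gamma^{1/2}D\Gamma^{1/2}\|_q\le C\rho_n.$$

The average of $e_iz_iz_i^\top$ differs from this mean by $O_{\mathbb P}(\sqrt{\rho_n/n})=O_{\mathbb P}(\rho_n)$. Together with (A.3), these bounds give, in the norm $\|\cdot\|_q$,

$$\frac{aM_\ell}{N}=\Gamma+H+O_{\mathbb P}(\rho_n),\qquad H=\frac1N\sum_{i\in I_\ell}z_iz_i^\top-\Gamma=O_{\mathbb P}(n^{-1/2}).$$

This norm controls the trace, and we have $\operatorname{tr}\Gamma=1$ and $\|\Gamma\|_q\le C$. Hence

$$\frac{M_\ell}{\operatorname{tr}M_\ell}=\Gamma+H-(\operatorname{tr}H)\Gamma+O_{\mathbb P}(\rho_n)=\Gamma+\frac1{Nd}\sum_{i\in I_\ell}\Psi(s_i)+O_{\mathbb P}(\rho_n).$$

Averaging over the two folds proves both claims. ∎

**Proof of Theorem 2.** Write $u=u_j$, $\hat u=\hat u_j$, $\gamma=\gamma_j$, $\hat\gamma=\hat\lambda_j/d$ and $v=\hat u-u$. Let $G=\sum_{k\ne j}u_ku_k^\top/(\gamma-\gamma_k)$. This matrix commutes with $\Gamma$ and has norm at most $c_0^{-1}$. If $q$ is admissible, then so is $Gq$, and $\|\Gamma q\|$ and $|q^\top u|$ are bounded.

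Theorem 1 and the Weyl and Davis–Kahan inequalities give $|\hat\gamma-\gamma|+\|v\|=O_{\mathbb P}(n^{-1/2})$. The eigenvalue equation can be written as

$$\hat\gamma v=E\hat u+\Gamma v-(\hat\gamma-\gamma)u.$$

Since $\|Eq\|=O_{\mathbb P}(n^{-1/2})$, it follows that $q^\top v=O_{\mathbb P}(n^{-1/2})$ for every admissible $q$.

The same equation also reads $(\gamma I-\Gamma)\hat u=E\hat u-(\hat\gamma-\gamma)\hat u$. Multiply it by $u^\top$ and by $G$, and use $u^\top v=-\|v\|^2/2$. This yields

$$\hat\gamma-\gamma=u^\top Eu+O_{\mathbb P}(n^{-1}),\qquad v=GEu+GEv-(\hat\gamma-\gamma)Gv-\tfrac12\|v\|^2u.$$

The last three vectors have norm $O_{\mathbb P}(n^{-1})$. Their inner products with $q$ have the same order, by the preceding bounds applied to $Gq$. Substituting Theorem 1 for $E$, and applying (4) to $Gq$, proves the expansions and the bounds on $r_n$.

Evaluating both sides on each $u_k$ verifies the identities

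$$W=\gamma^{-1}\{\Gamma+\Gamma(2G+G\Gamma G)\Gamma\},\qquad G=(\gamma I-\Gamma+uu^\top)^{-1}-uu^\top.$$

They also hold with hats, with probability tending to one. The matrix being inverted has all eigenvalues at least $c_0$ in absolute value, so $\|\hat G-G\|=o_{\mathbb P}(1)$. The claims about $\hat W$ follow because $\|E\|$, $\|Eq\|$ and $q^\top Eq$ are all $o_{\mathbb P}(1)$. ∎

We record two facts for later use. The first follows from Assumption 1. The second follows from (A.1) and the identity $\psi(s)=Gz\,(u^\top z)$, where $z=\Sigma^{1/2}s$. For admissible $q$,

$$c_0\Gamma\preceq W\preceq C(\Pi+I/d),\qquad \mathbb E\|\psi\|^4+\mathbb E(q^\top\psi)^4\le C. \tag{A.4}$$

### A.2 Proofs for Sections 4.1 and 4.2

Convergence along every sequence of deterministic radii is uniform over the radii, and so extends to random radii by conditioning. We therefore take the radii to be deterministic in the proofs of Theorems 4 and 5. The four half-sample estimators are then independent.

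Put $\Omega=W_1/N_1+W_2/N_2$. For a subspace $\mathcal A$, define

$$\kappa=\max_{0\ne a\in\mathcal A}\frac{(a^\top\delta)^2}{a^\top\Omega a}.$$

**Lemma A.3 (Estimated factor space).** *In one sample, with probability tending to one, the $m$ leading eigenvectors of $\hat\Sigma$ span the column space of $U+B$, where $U^\top B=0$ and $\|B\|=O_{\mathbb P}(n^{-1/2})$. With $\Lambda=U^\top\Gamma U$, every deterministic unit vector $t$ satisfies*

$$t^\top B=t^\top(I-\Pi)EU\Lambda^{-1}+o_{\mathbb P}\{(nd)^{-1/2}\}=O_{\mathbb P}\{(nd)^{-1/2}\}.$$

**Lemma A.4 (Testing along a fixed subspace).** *Compute (5) with a deterministic sequence of subspaces $\mathcal A$ of fixed dimension $p\ge2$. Suppose that $\operatorname{dist}(u^{(r)},\mathcal A)=O(n_{12}^{-1/2})$ for $r=1,2$. Then, for each $x>0$,*

$$\mathbb P(T>x)-\mathbb P\{\chi^2_{p-1}(\kappa)>x\}\to0.$$

**Proof of Theorem 3.** In either group, $\varphi(s)=d\,s^\top(uu^\top-\Gamma)s$. By (A.1), its fourth moment is bounded and its variance is $\{d/(d+2)\}\sigma^2$, where

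$$\sigma^2=2(1-2\gamma_j+\|\Gamma\|_{\mathrm F}^2)\ge2(1-\gamma_j)^2\ge c.$$

The last inequality uses $\lambda_d\ge c_0$. Theorem 1 gives $\hat\sigma_r^2/\sigma_r^2\to1$ in probability. By Theorem 2, $\log(\hat\lambda_j^{(r)}/\lambda_j^{(r)})$ is the average of the scores plus $o_{\mathbb P}(n_r^{-1/2})$. Lyapunov's theorem for the two independent samples and Slutsky's lemma finish the proof. ∎

**Proof of Proposition 1.** We follow the null argument of XWF. Let $\zeta_r=\sqrt{n_{12}}\,\bar\psi_r$, where $\bar\psi_r$ is the average score in group $r$. Since $n_{12}\|\delta\|^2\to0$, Theorem 2 gives

$$n_{12}\{1-\langle\hat u^{(1)},\hat u^{(2)}\rangle^2\}=\|\zeta_1-\zeta_2\|^2+o_{\mathbb P}(1).$$

The covariance $C_r$ of $b_r=(I-\Pi_r)\zeta_r$ has norm $O(1/d)$. By (A.4) and independence,

$$\operatorname{Var}\|b_r\|^2\le C/n_r+2\operatorname{tr}(C_r^2)\to0.$$

The mean of $\|b_r\|^2$ is $(n_{12}/n_r)\sum_{k>m_r}\lambda_k^{(r)}/\lambda_j^{(r)}+O(1/d)$, which the centering in $T_{\rm ang}$ estimates consistently. The inner product of $b_r$ with either component of the other group's vector has second moment $O(1/d)$. Thus

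$$T_{\rm ang}=\|\Pi_1\zeta_1-\Pi_2\zeta_2\|^2+o_{\mathbb P}(1).$$

The vector on the right lies in a deterministic space of bounded dimension. Its covariance is $\{d/(d+2)\}C_*$, where $C_*=\sum_r(n_{12}/n_r)V_r\Pi_r$. The hypotheses give $\operatorname{tr}C_*\asymp1$. Theorem 2 and the Davis–Kahan inequality give $\|\hat C-C_*\|=o_{\mathbb P}(1)$, and both matrices have bounded rank.

Take any subsequence along which the eigenvalues of $C_*$ converge. By Lyapunov's theorem, $T_{\rm ang}$ and its reference law then have the same weighted chi-square limit. Its distribution function is continuous and strictly increasing on $(0,\infty)$, which proves the claim. ∎

**Proof of Theorem 4.** Let $B_r$ be the matrix in Lemma A.3 for the first half of group $r$. With probability tending to one, $\mathcal A$ contains the columns of $U_1+B_1$ and $U_2+B_2$.

To find its dimension, condition on the second group. Choose $H\in\mathbb R^{d\times m_1}$ with orthonormal columns orthogonal to those of $U_1$ and $U_2+B_2$. With $n'=\lfloor n_1/2\rfloor$, Lemma A.3 and Theorem 1 give

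$$\sqrt{n'd}\,H^\top(U_1+B_1)=\sqrt{d/n'}\sum_{i\le n'}H^\top z_iz_i^\top U_1\Lambda_1^{-1}+o_{\mathbb P}(1).$$

The vectorized leading term has mean zero and covariance $\{d/(d+2)\}\Lambda_1^{-1}\otimes H^\top\Sigma_1H$. The eigenvalues of this covariance are bounded away from zero and infinity. By (A.1) and Lyapunov's theorem, every subsequential limit is a Gaussian matrix with a density. Thus $H^\top(U_1+B_1)$ is invertible with probability tending to one. Since $H^\top(U_2+B_2)=0$, the two column spaces then intersect trivially, and $p\ge m_1+m_2$.

Next, $\operatorname{dist}(u^{(r)},\mathcal A)\le\|B_r\|=O_{\mathbb P}(n_{12}^{-1/2})$. Lemma A.4 holds along every sequence, so it is uniform over subspaces within distance $Kn_{12}^{-1/2}$ of both $u^{(r)}$, for each fixed $K$. The second halves are independent of $\mathcal A$. Writing $c_{p,\alpha}$ for the critical value, we obtain

$$\mathbb P(T>c_{p,\alpha}\mid\mathcal A)-\mathbb P\{\chi^2_{p-1}(\kappa)>c_{p,\alpha}\mid\mathcal A\}\xrightarrow{\mathbb P}0. \tag{A.5}$$

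This holds under both null and alternative sequences. Under the null $\kappa=0$, and $\alpha$ is arbitrary, so both null conclusions follow. ∎

### A.3 Proofs for Section 4.3

**Lemma A.5 (Noncentral chi-square divergence).** *For $k\ge2$ and $\nu,\nu'\ge0$,*

$$\mathrm{KL}\{\chi^2_k(\nu')\,\|\,\chi^2_k(\nu)\}\le2(\nu-\nu')^2(k+\nu')^2/k^3.$$

**Proof of Theorem 5.** The noncentral chi-square tail increases strictly to one as $\kappa$ grows. By (A.5), it suffices to show that $\Delta^2/\kappa=O_{\mathbb P}(1)$ when $\liminf\Delta>0$.

For deterministic $v_r\in\mathcal U_r$, the vector $a=v+\sum_rB_rU_r^\top v_r$ belongs to $\mathcal A$ with probability tending to one. Lemma A.3 gives, for $r,r'\in\{1,2\}$,

$$\|\Pi_{r'}B_r\|^2+\|B_r\|^2/d=O_{\mathbb P}\{(n_rd)^{-1}\}.$$

Combining this with (A.4), and applying Lemma A.3 in the direction of $\delta$, we get

$$a^\top\Omega a=O_{\mathbb P}\{\mathcal N(v_1,v_2)\},\qquad a^\top\delta=v^\top\delta+O_{\mathbb P}\Big(\theta\sum_r\frac{\|v_r\|}{\sqrt{n_rd}}\Big). \tag{A.6}$$

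After passing to a subsequence, either $\omega/\Delta^2\to0$ or $\omega\ge c\Delta^2$.

In the first case, take a maximizer in (6) with $\mathcal N=1$ and $v^\top\delta=\Delta$. Then $\|v_r\|^2/(n_rd)\le n_{12}$. Hence (A.6) gives $a^\top\Omega a=O_{\mathbb P}(1)$ and

$$a^\top\delta=\Delta+O_{\mathbb P}(\sqrt\omega)=\Delta\{1+o_{\mathbb P}(1)\}.$$

In the second case, $\omega$ is bounded away from zero. Take $(v_1,v_2)=(u^{(1)},-u^{(2)})$, for which $\mathcal N=O(\theta^2/n_{12})$. Now (A.6) gives $a^\top\delta=\theta^2[1+O_{\mathbb P}\{(\omega d)^{-1/2}\}]$, and so $\omega/\kappa=O_{\mathbb P}(1)$.

In both cases $\Delta^2/\kappa=O_{\mathbb P}(1)$. ∎

**Proof of Theorem 6.** Assume $\Delta=O(1)$ and, by symmetry, $n_2\le n_1$, so that $n_{12}\asymp n_2$. Average the given test over a common rotation of all observations. The resulting test $\phi$ is invariant and valid. Its power under the Gaussian law $P$ with covariances $(\Sigma_1,\Sigma_2)$ equals $\beta$.

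We pass from $P$ to a null law through two comparisons. For two laws $P,P'$ with expectations $\mathbb E,\mathbb E'$, Pinsker's inequality and data processing give

$$2(\mathbb E'\phi-\mathbb E\phi)^2\le\mathrm{KL}(P'\|P),\qquad \mathbb E'(1-\phi)\log\frac1{\mathbb E(1-\phi)}\le\mathrm{KL}(P'\|P)+\log2.$$

Suppose that we condition on variables having the same law under $P$ and $P'$, and that the divergence for the statistic on which the test depends is then $O_{\mathbb P}(\Delta)$. Applying these inequalities conditionally and using bounded convergence gives

$$\Delta\to0\ \Longrightarrow\ \mathbb E'\phi-\mathbb E\phi\to0,\qquad\qquad \mathbb E\phi\to1\ \Longrightarrow\ \mathbb E'\phi\to1. \tag{A.7}$$

These implications also hold along subsequences. It is therefore enough to establish (A.7) for each of the two comparisons.

*Step 1: Decomposing the change.* The form $\mathcal N$ is the squared norm of the image of $(v_1,v_2)$ under an injective linear map. The first two components of this image are $\Pi_1v/\sqrt{n_1}$ and $\Pi_2v/\sqrt{n_2}$. On the image space, the functional $v^\top\delta$ has norm $\Delta$, so it is the inner product with a vector of length $\Delta$.

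Separating the first two components of that vector gives $a_r\in\mathcal U_r$ with $\|a_r\|\le\Delta/\sqrt{n_r}$, such that $\delta'=\delta-a_1-a_2$ satisfies

$$(v^\top\delta')^2\le\frac{\Delta^2}{n_{12}d}\Big(\|v\|^2+\sum_r\frac{\|v_r\|^2}{n_r}\Big)\quad\text{for all }v_r\in\mathcal U_r. \tag{A.8}$$

Put $w_1=u^{(1)}-a_1$ and $w_2=u^{(2)}+a_2$, so that $\delta'=w_1-w_2$. Let $\omega'=n_{12}\|\delta'\|^2$. Taking $(v_1,v_2)=(w_1,-w_2)$ in (A.8) gives $\omega'^2\le\Delta^2(\omega'+C)/d$. Hence

$$n_{12}\|\delta'\|^2=O(\Delta/\sqrt d). \tag{A.9}$$

*Step 2: Constructing a null pair.* Write $\Sigma_r=L_r\Xi_rL_r^\top+\varsigma_r^2I$. Here $L_r$ is an orthonormal basis of $\mathcal U_r$, the eigenvalues of $\Xi_r$ are of order $d$, and $\varsigma_r\asymp1$. Choose the last column of $L_2$ to be $w_2/\|w_2\|$.

Replace that column by $w_1/\|w_2\|$ to obtain $L_2'$, and put $\Sigma_2'=L_2'\Xi_2L_2'^\top+\varsigma_2^2I$. Then $\|\Sigma_2'-\Sigma_2\|\le Cd\|\delta'\|=o(d)$. Let $P'$ be the Gaussian law with covariances $(\Sigma_1,\Sigma_2')$.

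The factor spaces of $\Sigma_1$ and $\Sigma_2'$ both contain $w=w_1/\|w_1\|$. Their $j$th eigenvectors lie within $O(\|a_1\|)$ and $O(\|a_2\|+\|\delta'\|)$ of $w$, respectively, the latter by the Davis–Kahan inequality. Conjugate each matrix by the plane rotation, inside its factor space, that carries its $j$th eigenvector to $w$. The resulting Gaussian law $P^0$ satisfies $\mathbb H_{0,u}$, and its shapes eventually satisfy Assumption 1 with constant $c_0/2$.

Each rotation changes the covariance only on a space of fixed dimension where all eigenvalues are of order $d$. The divergence per observation is thus at most a constant times the squared rotation angle. Consequently,

$$\mathrm{KL}(P^0\|P')\le C(n_1\|a_1\|^2+n_2\|a_2\|^2+n_2\|\delta'\|^2)=O(\Delta).$$

This proves (A.7) for the passage from $P'$ to $P^0$.

*Step 3: Reducing the comparison of $P$ and $P'$ to one vector.* Represent the $d\times n_r$ data matrices as $X_r=L_rF_r^\top+\varsigma_rZ_r$. The rows of $F_r$ are independent $N(0,\Xi_r)$ vectors, and $Z_r$ has independent standard normal entries. Under $P'$, the only change is that $L_2'$ replaces $L_2$. Condition on $F_1,F_2$. With probability tending to one, all singular values of $F_r$ lie between $c\sqrt{n_rd}$ and $C\sqrt{n_rd}$, and we work on this event.

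Let $f$ be the last column of $F_2$. Choose orthonormal bases $O_r$ of the column spaces of $F_r$, with $f/\|f\|$ as the last column of $O_2$. The matrices $X_r(I-O_rO_r^\top)$ are independent of the $X_rO_r$, and they have the same rotation-invariant law under $P$ and $P'$. Integrating them out leaves an invariant test based on

$$(X_1O_1/\varsigma_1,\ X_2O_2/\varsigma_2)=(Y,y),$$

where $y$ is the last column. All entries are independent normal variables of variance one.

The other columns of $O_2$ are orthogonal to $f$. Therefore $Y=M+Z$ has the same mean $M$ under both laws, where $Z$ is standard normal. Moreover, $M=(L_1H_1,L_2^-H_2)$, where $L_2^-$ is $L_2$ without its last column, $H_1=F_1^\top O_1/\varsigma_1$, and $H_2$ is the leading diagonal block of $F_2^\top O_2/\varsigma_2$. The latter matrix is block triangular, so all singular values of $H_r$ are of order $\sqrt{n_rd}$. The second block of $M$ is absent if $m_2=1$.

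Under $P'$, the mean of $y$ is the sum of a vector in $\mathcal U_1$ and a vector in the span of $L_2^-$, each of length $O(\sqrt{n_2d})$. Since $n_2\le n_1$, this mean equals $Mb$ for some $b$ with $\|b\|\le C$. Under $P$, the mean is $Mb-\eta$, where $\eta=\|f\|\delta'/(\varsigma_2\|w_2\|)$. By (A.9) and (A.8),

$$\|\eta\|^2=O(\Delta\sqrt d),\qquad (\eta^\top Mh)^2\le C\Delta^2(\|Mh\|^2+d\|h\|^2)\quad\text{for all }h. \tag{A.10}$$

*Step 4: Bounding the divergence.* Let $\Pi_Y$ project onto the columns of $Y$, and put $\Pi_Y^\perp=I-\Pi_Y$. The matrix $Z$ has a fixed number of columns. Thus $Z^\top Z/d\to I$ in probability, and the projection of $Z$ onto the columns of $M$ has norm $O_{\mathbb P}(1)$. With probability tending to one, it follows that

$$\|Yh\|^2\ge\tfrac12(\|Mh\|^2+d\|h\|^2)\quad\text{for all }h.$$

Also $\|Z^\top\eta\|=O_{\mathbb P}(\|\eta\|)$. Hence (A.10) gives

$$\|\Pi_Y\eta\|^2=\max_{h\ne0}\frac{(\eta^\top Yh)^2}{\|Yh\|^2}=O_{\mathbb P}(\Delta^2+\|\eta\|^2/d)=O_{\mathbb P}(\Delta).$$

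Now condition also on $Y$. The test is invariant under orthogonal maps that fix the columns of $Y$, so it depends on $y$ only through $\Pi_Yy$ and $\|\Pi_Y^\perp y\|^2$. These two statistics are conditionally independent. The first contributes $\|\Pi_Y\eta\|^2/2=O_{\mathbb P}(\Delta)$ to the divergence.

The second is noncentral chi-square with $d-m_1-m_2+1$ degrees of freedom. Since $\Pi_Y^\perp M=-\Pi_Y^\perp Z$, its noncentralities under $P'$ and $P$ are

$$\nu'=\|\Pi_Y^\perp Zb\|^2=O_{\mathbb P}(d),\qquad \nu=\|\Pi_Y^\perp(Zb+\eta)\|^2.$$

They satisfy

$$|\nu-\nu'|\le\|\eta\|^2+2|b^\top Z^\top\eta|+2\|Zb\|\|\Pi_Y\eta\|=O_{\mathbb P}(\sqrt{\Delta d}).$$

By Lemma A.5, the second statistic also contributes $O_{\mathbb P}(\Delta)$. This proves (A.7) for the passage from $P$ to $P'$. The rejection probability under $P^0$ has upper limit at most $\alpha<1$, so both assertions follow. ∎

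### A.4 Proofs of auxiliary lemmas

**Proof of Lemma A.1.** Condition on the permuted radii, and label the training observations by increasing radius. Put $b_k=1/\xi_{(k)}$ and $y_k=x_k-\mu$. Then $\tau^{-4}=\sum_{i<k}b_k^4$. Monotonicity of the $b_k$ gives

$$\binom k2b_k^4\le\tau^{-4},\qquad\text{so}\qquad (k-1)b_k^2\le\sqrt2\,\tau^{-2}. \tag{A.11}$$

For $i<k$, we have $\|y_i-y_k\|^2\ge c_0b_k^{-2}\{1-(s_i^\top s_k)^2\}$. The quantity in braces has a $\mathrm{Beta}\{(d-1)/2,1/2\}$ law, whose moment of order $-8$ is bounded for $d\ge20$. Hence $\mathbb Ew_{ik}^4\le Cb_k^{16}$. In particular $\mathbb E\hat\tau^{-4}\le C\tau^{-4}$, so $\tau/\hat\tau=O_{\mathbb P}(1)$.

For the reverse bound, Jensen's inequality with weights $\tau^4b_k^4$ gives

$$\frac{\tau^4}{\hat\tau^4}\ge\Big(\sum_{i<k}\tau^4b_k^4\cdot b_k^2\|y_i-y_k\|^2\Big)^{-2}.$$

The sum has expectation at most $2$, so $\hat\tau/\tau=O_{\mathbb P}(1)$.

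The vector $g_{ik}=w_{ik}Q(y_i+y_k)$ changes sign when both $s_i$ and $s_k$ do, so it has mean zero. The Cauchy–Schwarz inequality gives $\mathbb E\|g_{ik}\|^2\le Cb_k^6$. Vectors indexed by disjoint pairs are independent. Therefore

$$\mathbb E\Big\|\sum_{i<k}g_{ik}\Big\|^2\le C\sum_i\Big\{(i-1)b_i^3+\sum_{k>i}b_k^3\Big\}^2\le C\sum_k(k-1)^2b_k^6\le C\tau^{-6}.$$

The second step uses the inequality $\sum_{i\ge1}(\sum_{k\ge i}a_k)^2\le4\sum_kk^2a_k^2$ for $a_k\ge0$ (Hardy, Littlewood and Pólya, 1952, Theorem 331), with $a_k=b_{k+1}^3$. The third step uses (A.11). Since $Q(\hat\mu-\mu)=\tfrac12\hat\tau^4\sum_{i<k}g_{ik}$, we obtain $\|Q(\hat\mu-\mu)\|=O_{\mathbb P}(\tau)$.

Finally, for $i\in I_\ell$, let $k_i$ count the training radii that are at most $\xi_i$. By (A.11), $\min(1,\tau^2/\xi_i^2)\le C/(k_i+1)$. The randomly permuted radii are exchangeable. Thus $k_i$ stochastically dominates the uniform law on $\{0,\dots,n-|I_\ell|\}$, and $\mathbb E(k_i+1)^{-1}\le C\log n/n$. Summing over $i$ and applying Markov's inequality proves the last claim. ∎

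**Proof of Lemma A.2.** Given the radii, the vectors $\xi_is_i-\xi_ks_k$ for disjoint pairs are independent, spherically symmetric and almost surely nonzero. Hence the $t_k$ are independent copies of $\Sigma^{1/2}g/\|\Sigma^{1/2}g\|$, where $g\sim N(0,I)$.

Suppose first that $n<d\log^4d$, so that $\rho_n\ge n^{-1}+d^{-1}$. By sign symmetry, $\mathbb Et_1t_1^\top$ has eigenvectors $u_k$ and eigenvalues $\mathbb E(\lambda_kg_k^2/\sum_l\lambda_lg_l^2)$. These eigenvalues are at least $(2/\pi)\lambda_k/d$ by the Cauchy–Schwarz inequality, and at most $\lambda_k/(c_0d)$. The first $m$ are therefore separated from the rest by a constant gap.

The empirical average of $t_kt_k^\top$ has Frobenius error $O_{\mathbb P}(n^{-1/2})$. The Davis–Kahan inequality gives $\|\hat PU\|_{\mathrm F}=O_{\mathbb P}(n^{-1/2})$ when $\bar m=m$, and increasing $\bar m$ cannot increase this norm.

The matrix $a(I+D)$ has the same eigenvalues as

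$$\hat P\Sigma\hat P=\hat P\Sigma\Pi\hat P+\hat P\Sigma(I-\Pi)\hat P.$$

The first term has Frobenius norm $O_{\mathbb P}(d/n)$, and the second has operator norm at most $c_0^{-1}$. Also $c_0(1-\bar m/d)\le a\le1$. Hence $\|D\|=O_{\mathbb P}(1+d/n)$ and $\|D\|_{\mathrm F}=O_{\mathbb P}(\sqrt d+d/n)$, as required.

Suppose now that $n\ge d\log^4d$. We use Theorem 1.1 of Franks and Moitra (2020), which gives absolute constants $c_1,C_1>0$ with the following property. Let $\hat\Sigma_T$ be Tyler's estimator from $N$ independent centered elliptical vectors with shape $\Sigma$, with both matrices normalized to trace $d$. If $\varepsilon\le c_1$ and $N\ge C_1d\log^2d/\varepsilon^2$, then

$$\|\Sigma^{1/2}\hat\Sigma_T^{-1}\Sigma^{1/2}-I\|\le\varepsilon$$

with probability at least $1-C_1\exp(-c_1N\varepsilon^2/\log^2d)$.

Tyler's estimator ignores the lengths of its inputs, so this result applies to the $t_k$. Take $\varepsilon=C\sqrt{d/n}\log d$, which tends to zero. With probability tending to one, $|a-1|\le\varepsilon$, $\|\hat P\|\le2/c_0$ and $\|D\|\le3\varepsilon$. The claim follows because $\|D\|_{\mathrm F}^2\le d\|D\|^2$ and $\varepsilon/d=O(\rho_n)$. ∎

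**Proof of Lemma A.3.** Let $\hat U$ contain the $m$ leading eigenvectors of $\hat\Sigma$. By Theorem 1 and the Davis–Kahan inequality, $B=\hat U(U^\top\hat U)^{-1}-U$ is defined with probability tending to one and has norm $O_{\mathbb P}(n^{-1/2})$. It satisfies $U^\top B=0$.

The column space of $U+B$ is invariant under $\hat\Gamma$. Thus $\hat\Gamma(U+B)=(U+B)\hat\Lambda$, where $\hat\Lambda=U^\top\hat\Gamma(U+B)=\Lambda+o_{\mathbb P}(1)$. Multiplication by $I-\Pi$ gives

$$B\hat\Lambda=(I-\Pi)E(U+B)+\Gamma B.$$

Here $\|\Gamma B\|\le\|B\|/(c_0d)=o_{\mathbb P}\{(nd)^{-1/2}\}$. The vector $\sqrt d(I-\Pi)t$ is admissible, so $\|E(I-\Pi)t\|=O_{\mathbb P}\{(nd)^{-1/2}\}$. Multiply the display by $t^\top$ on the left and by $\hat\Lambda^{-1}$ on the right, and use $\|\Lambda^{-1}\|\le c_0^{-1}$. ∎

**Proof of Lemma A.4.** Put $N_{12}=(N_1^{-1}+N_2^{-1})^{-1}$, and let $\bar u$ be the projection of $u^{(1)}$ onto $\mathcal A$. The statistic does not depend on the basis. Choose $A$ so that $A^\top\Omega A=I_p$ and its first column $a_1$ is a positive multiple of $\bar u$. Then $\kappa=\|A^\top\delta\|^2$.

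By (A.4), the columns of $A/\sqrt{N_r}$ are admissible for group $r$. Theorem 2 and polarization give $A^\top\tilde\Omega A\to I_p$ in probability. Hence

$$T=\{1+o_{\mathbb P}(1)\}\|A^\top\tilde\delta\|^2.$$

Since $\|\Omega\|\le C/N_{12}$, every vector $h$ satisfies $\|A^\top h\|^2\ge cN_{12}\|\Pi_{\mathcal A}h\|^2$, where $\Pi_{\mathcal A}$ projects onto $\mathcal A$. In particular, the distance assumption gives $N_{12}\|\delta\|^2\le C(1+\kappa)$. By passing to subsequences, assume that $\|\delta\|$ converges and that $\kappa$ has a limit in $[0,\infty]$.

If $\|\delta\|$ has a positive limit, then $\kappa\to\infty$. Because $\|u^{(1)}+u^{(2)}\|\ge\|\delta\|$, we have $\|\Pi_{\mathcal A}\tilde\delta\|\ge\|\delta\|-o_{\mathbb P}(1)$ whichever signs are selected. Thus $T\to\infty$ in probability.

Now let $\delta\to0$. With probability tending to one, the sample sign convention agrees with the population convention up to a common sign, which does not affect $T$. Theorem 2 gives

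$$A^\top\tilde\delta=A^\top\delta+\zeta+o_{\mathbb P}(1),\qquad \zeta=A^\top(\bar\psi_1-\bar\psi_2),$$

where the scores are averaged over the second halves. The covariance of $\zeta$ is $\{d/(d+2)\}J$, where

$$0\preceq J=I_p-\sum_{r=1}^2N_r^{-1}A^\top u^{(r)}u^{(r)\top}A\preceq I_p.$$

If $\kappa\to\infty$, then again $T\to\infty$ in probability.

It remains to treat bounded $\kappa$. In that case $A^\top\delta=O(1)$ and $\|\delta\|=O(N_{12}^{-1/2})$. The vectors $A^\top u^{(r)}/\sqrt{N_r}$ are bounded, so replacing $u^{(2)}$ by $u^{(1)}$ gives

$$J=I_p-ww^\top+o(1),\qquad w=A^\top u^{(1)}/\sqrt{N_{12}}.$$

Since $\bar u-u^{(r)}\to0$ and $u^{(r)\top}W_ru^{(r)}=1$, we have $N_{12}\bar u^\top\Omega\bar u\to1$. Therefore $a_1=\{1+o(1)\}\sqrt{N_{12}}\,\bar u$, and the first coordinate of $w$ tends to one. As $J\succeq0$, its other coordinates tend to zero. Thus $J\to\operatorname{Diag}(0,1,\dots,1)$. In addition,

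$$|a_1^\top\delta|\le C\sqrt{N_{12}}\,\big(\|\delta\|^2/2+\|\bar u-u^{(1)}\|\|\delta\|\big)\to0.$$

By (A.4) and Lyapunov's theorem, $\zeta\xrightarrow{\mathcal D}N\{0,\operatorname{Diag}(0,1,\dots,1)\}$. The first coordinate of $A^\top\tilde\delta$ therefore vanishes in the limit. The remaining $p-1$ coordinates are asymptotically normal with identity covariance and a mean of squared length $\kappa+o(1)$. This proves the lemma. ∎

## B The Noncentral Chi-Square Bound

**Proof of Lemma A.5.** The Poisson mixture representation gives the density of $\chi_k^2(\nu)$ as

$$f_\nu(x)=f_0(x)e^{-\nu/2}h(\nu x),\qquad h(t)=\sum_{i\ge0}\frac{(t/4)^i}{i!\,(k/2)_i},$$

where $(\cdot)_i$ is the rising factorial. The product formula for Bessel functions (Watson, 1944, §15.41) states that $h(t)=\prod_{i\ge1}(1+t/\jmath_i^2)$, where the $\jmath_i$ are the positive zeros of $J_{k/2-1}$. Thus, for $t\ge0$,

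$$-(\log h)''(t)=\sum_i(\jmath_i^2+t)^{-2}\le-(\log h)''(0)=\frac1{2k^2(k+2)}.$$

It follows that $-\partial_\nu^2\log f_\nu(x)\le x^2/(2k^3)$. Expand $\log f_\nu$ about $\nu'$ and integrate against $f_{\nu'}$. The score has mean zero, so the divergence is at most

$$\frac{(\nu-\nu')^2}{4k^3}\,\mathbb E\big[\{\chi_k^2(\nu')\}^2\big].$$

The second moment equals $(k+\nu')^2+2(k+2\nu')\le5(k+\nu')^2$, which proves the bound. ∎
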